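\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Selling an Item through Persuasion under Polynomial Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller with commitment power privately observes the quality of an item, and each buyer's valuation is his type times a function of the quality. Fan and Shen found the optimal mechanism when all types and the quality are independent. We allow the joint density, relative to a product distribution, to be a positive polynomial in each type with linearly independent coefficient functions. As in their general protocols, transfers are not limited in size or sign.

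We show that a threshold mechanism is optimal for any number of buyers, with no regularity condition. Degree zero gives the theorem of Fan and Shen, and buyers of degree at least two keep no rent. In degree one, where full surplus extraction can fail, we prove an exact formula for the minimal rent. The resulting virtual values come from an explicit convex program. When just one buyer has degree one, we obtain the optimal revenue in closed form. We also obtain the optimal mechanism in closed form for any number of buyers in a model with two quality regimes, under a convexity condition on the likelihood ratios and a restriction on valuations in one regime.
\end{abstract}

\section{Introduction}

The optimal auction of \citet{myerson} ranks independent buyers by their virtual values. \citet{fanshen} extend it to a seller who privately observes the item's quality $q$ and chooses what to disclose. A buyer of type $t_i$ values the item at $\alpha(q)t_i$, and the seller values it at $r(q)$. Their main theorem, with its extension to irregular distributions, says that the seller should ask the buyer with the highest ironed virtual value to buy, provided that this value exceeds $r(q)/\alpha(q)$.

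That theorem needs a buyer's type to say nothing about the quality or about his rivals. Yet a collector who is keen on a painting may also be more confident that it is a good one. The seller can exploit such dependence by making payments contingent on what she learns. If beliefs vary richly enough with types, she can take essentially the whole surplus \citep{cm,mr}.

Many simple models lie between these two cases. Suppose that the quality is binary and the types are independent given the quality. Then each buyer's possible beliefs lie on a line segment. The belief of a middle type is an average of the beliefs of other types, so the general extraction theorems do not apply. Myerson's envelope formula does not apply either. This paper solves a class of problems that contains the independent case, instances of this intermediate case, and instances of full extraction.

\subsection{Our Results}

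We keep the linear valuations and the general interactive protocols of Fan and Shen. We replace independence by the assumption that the joint density $h$, relative to a product distribution, is a positive polynomial in each type with linearly independent coefficient functions (Assumption~\ref{as:poly}). Its degree in $t_i$ is the \emph{degree} of buyer $i$.

Theorem~\ref{the:main} shows that the optimal mechanism is a threshold mechanism, with virtual value
\[
\bar\phi_i(t_i)\ \text{ in degree }0,\qquad
t_i-\gamma_i(t_i)\frac{\partial\log h}{\partial t_i}\ \text{ in degree }1,\qquad
t_i\ \text{ in degree at least }2.
\]
Here $\bar\phi_i$ is Myerson's ironed virtual value, and the functions $\gamma_i$ solve a convex program with one linear constraint for each interval of types. Theorems~2 and~3 of \citet{fanshen} are the case in which all degrees are zero.

The main step is an exact formula for the least rent of a degree-one buyer under an arbitrary allocation (Lemma~\ref{lem:rent}). It accounts for all incentive constraints, local or not. Each level set of a weighted interim allocation is charged separately, and its charge is determined by one interval of types that avoids it.

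In two settings this reduces the problem to choosing the two endpoints of an interval at each level, which is what we mean by a closed form. Theorem~\ref{the:one} gives the optimal revenue when exactly one buyer has degree one. Theorem~\ref{the:two} gives the optimal mechanism for any number of buyers in a two-regime model, whose likelihood ratios satisfy a convexity condition but need not be polynomial (Assumption~\ref{as:two}). With several degree-one buyers in general, our solution remains a convex program.

Two examples show that dependence changes the form of the solution. In one, no one-round mechanism in the sense of Fan and Shen is optimal. In the other, no optimal allocation is monotone in the type.

\subsection{Related work}

The model comes from \citet{fanshen}, who build on \citet{myerson} and on Bayesian persuasion \citep{kg}. \citet{es} study a seller who releases signals without observing them.

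\citet{cm} and \citet{mr} give conditions on beliefs for full and almost full surplus extraction; \citet{lrs} give a treatment through duality. Our treatment of degree at least two is a simple instance of their idea, and we claim no novelty for it. The work closest to our degree-one analysis concerns ex post signals with few values. \citet{rs} give conditions under which such a signal yields the first best. \citet{bz} consider the case where these conditions fail and determine, in some special cases, the extractable surplus and the types that keep rents. For finite type spaces, \citet{acls} study the computation of optimal mechanisms. A rent expressed through curvature also appears in the work of \citet{cowgill} on contracting with an agent who has private beliefs. We have not found the rent formula of Lemma~\ref{lem:rent}, or the auctions derived from it, in earlier work.

We borrow two techniques. Deposits with contingent refunds come from the literature on selling information \citep{bkp,cxz}. Solving a separable problem level by level, and reading a dual solution from a quadratic problem, are standard in submodular optimization \citep{fujishige,bach}.

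\section{Preliminaries}

The buyers are $N=\{1,\dots,n\}$. Buyer $i$ privately knows his type $t_i\in T_i=[\underline t_i,\bar t_i]\subset[0,\infty)$, and the seller privately knows the quality $q\in Q$. Buyer $i$ values the item at $v_i(t_i,q)=\alpha_i(q)t_i$, where $\alpha_i>0$, and the seller values it at $r(q)$. All parties are risk neutral.

Let $F_i$ be a distribution on $T_i$ with a positive continuous density. Let $G$ be a distribution on $Q$ under which $r$ and the $\alpha_i$ are integrable. Put $\mu=F_1\times\dots\times F_n\times G$. The pair $(t,q)$ has a commonly known, bounded, strictly positive density $h$ with respect to $\mu$. The $F_i$ are reference distributions and need not be the marginals. When discussing buyer $i$, we write $\omega=(t_{-i},q)$ and let $\mu_{-i}$ be the product measure on these coordinates.

\begin{assumption}\label{as:poly}
For every $i$ there is an integer $d_i\ge0$ such that
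\[
h(t_i,\omega)=\sum_{k=0}^{d_i}h_{ik}(\omega)\,t_i^k ,
\]
where $h_{i0},\dots,h_{id_i}$ are linearly independent in $L^2(\mu_{-i})$.
\end{assumption}

The assumption is in force except in Section~\ref{sec:gen}. The $h_{ik}$ are bounded, by interpolation. Let $N_0$, $N_1$ and $N_2$ be the sets of buyers with $d_i=0$, $d_i=1$ and $d_i\ge2$.

Independence is the case $h=1$. Every $h$ that is affine in each type is also covered. Indeed, if its two coefficients in $t_i$ are linearly dependent, then $h$ has a factor depending on $t_i$ alone, which can be moved into $F_i$. With $z_i$ the mean of $F_i$, examples are
\[
\prod_i\bigl(1+\ell_i(q)(t_i-z_i)\bigr)
\quad\text{and}\quad
1+\sum_i\ell_i(q)(t_i-z_i)+\sum_{i<j}\theta_{ij}(t_i-z_i)(t_j-z_j),
\]
whenever they are bounded and positive. In the first, types are conditionally independent signals of the quality. The second is of Farlie--Gumbel--Morgenstern type.

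\section{Mechanism Space}\label{sec:space}

The seller may commit to any general interactive protocol of \citet{fanshen}. Such a protocol consists of private messages, transfers of either sign, and offers of the item. The seller's moves may depend on $q$. A buyer may refuse an offer and may leave at any time. Messages may be real numbers, and all expected payments are assumed to converge absolutely.

\begin{definition}[Direct Mechanism]
A direct mechanism $(\pi,p)$ specifies, for each report profile $t$ and quality $q$, the probability $\pi_i(t,q)\ge0$ that buyer $i$ is asked to take the item, with $\sum_i\pi_i\le1$, and his payment $p_i(t,q)$. It is \emph{feasible} if, for every type, reporting truthfully is a best response to truthful rivals and gives nonnegative expected utility.
\end{definition}

\begin{lemma}\label{lem:revelation}
Every equilibrium of a protocol yields a feasible direct mechanism with the same revenue. Every feasible direct mechanism with bounded payments is implemented by a protocol.
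\end{lemma}

The implementing protocol collects a deposit with each report and later pays a refund. Under independence, Fan and Shen use \emph{one-round mechanisms}, in which a buyer pays only when he buys, at a price that depends on his own report. Observation~\ref{obs:round} shows that these no longer suffice.

\section{Problem Formulation}

For a buyer of type $t_i$ who reports $s$, define
\[
U_i(s;t_i)=\int\bigl[v_i(t_i,q)\pi_i(s,\omega)-p_i(s,\omega)\bigr]h(t_i,\omega)\dd\mu_{-i},
\qquad U_i(t_i)=U_i(t_i;t_i).
\]
This is his expected utility multiplied by $\int h(t_i,\omega)\dd\mu_{-i}$, a positive number that does not depend on $s$. Feasibility therefore means
\begin{equation}\label{eq:feasible}
U_i(t_i)\ge\max\{0,\,U_i(s;t_i)\}\qquad\text{for all }i\in N\text{ and }s,t_i\in T_i .
\end{equation}
The seller's revenue, which includes her value for an unsold item, is
\begin{equation}\label{eq:obj}
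U_0=\int\Bigl[r+\sum_i\pi_i(v_i-r)\Bigr]h\dd\mu-\sum_i\int U_i\dd F_i .
\end{equation}
We call $\int U_i\dd F_i$ the \emph{rent} of buyer $i$. The seller maximizes \eqref{eq:obj} subject to \eqref{eq:feasible}.

\section{The Optimal Mechanism}\label{sec:optimal}

An \emph{interval} $I=(l,u)$ is specified by endpoints $l\le u$ in the type space. As a set it is open, and it is empty when $l=u$. Write $x^+=\max\{x,0\}$.

\begin{definition}[Discounts]
For $i\in N_1$, let $\Gamma_i$ be the set of measurable $\gamma_i:T_i\to[0,\infty)$ such that, for every interval $I=(l,u)$,
\[
\int_{T_i\setminus I}\gamma_i\dd F_i\ \le\ D_i(I):=\int\bigl((x-l)(x-u)\bigr)^+\dd F_i(x).
\]
\end{definition}

\begin{definition}[Virtual Values]
Let $\bar\phi_i$ be Myerson's ironed virtual value for $F_i$. For $\gamma\in\prod_{i\in N_1}\Gamma_i$, put
\[
\phi_i^\gamma(t,q)=
\begin{cases}
\bar\phi_i(t_i)&i\in N_0,\\
t_i-\gamma_i(t_i)\,h_{i1}(t_{-i},q)/h(t,q)&i\in N_1,\\
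t_i&i\in N_2,
\end{cases}
\qquad
J(\gamma)=\int\max\bigl\{r,\ \max_i\alpha_i\phi_i^\gamma\bigr\}\,h\dd\mu .
\]
\end{definition}

\begin{definition}[Threshold Mechanisms]
A mechanism is a threshold mechanism for $(\phi_i)_{i\in N}$ if, for almost every $(t,q)$, it chooses only outcomes of highest score. Keeping the item has score $r$, and asking buyer $i$ has score $\alpha_i\phi_i$.
\end{definition}

\begin{theorem}\label{the:main}
Under Assumption~\ref{as:poly}, the following hold.
\begin{enumerate}
\item The convex function $J$ has a minimizer $\gamma^*$ on $\prod_{i\in N_1}\Gamma_i$, and the optimal revenue is $J(\gamma^*)$.
\item There is an optimal mechanism with bounded payments. They are given by \eqref{eq:pay}, with $\Pi_s$ as in \eqref{eq:zero}, \eqref{eq:one} and \eqref{eq:high} for buyers in $N_0$, $N_1$ and $N_2$ respectively.
\item Every optimal mechanism is a threshold mechanism for $\phi^{\gamma^*}$.
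\end{enumerate}
\end{theorem}

Thus buyer $i$ is asked when $\phi_i^{\gamma^*}$ exceeds the threshold $\max\{r,\max_{j\ne i}\alpha_j\phi_j^{\gamma^*}\}/\alpha_i$. If ties have probability zero, this determines the allocation almost everywhere. Otherwise the tie-breaking rule can matter, and the proof selects a suitable one.

We first determine the rents that an allocation requires, and then optimize over allocations.

\subsection{Characterization of Feasible Mechanisms}

Incentives depend on the allocation only through the bounded function
\[
K_i(s)=\int\alpha_i(q)\,h_{id_i}(\omega)\,\pi_i(s,\omega)\dd\mu_{-i}.
\]
Choose $\zeta_{i0},\dots,\zeta_{id_i}$ in the span of the $h_{ik}$ with $\int\zeta_{ik}h_{il}\dd\mu_{-i}=\one\{k=l\}$. They exist by linear independence, and they are bounded.

\begin{lemma}\label{lem:poly}
In any mechanism, $x\mapsto U_i(s;x)$ is a polynomial of degree at most $d_i+1$ in which $x^{d_i+1}$ has coefficient $K_i(s)$. Conversely, fix $\pi$, and let $(\Pi_s)_{s\in T_i}$ be polynomials of this form whose coefficients are bounded and measurable in $s$. Then $U_i(s;\cdot)=\Pi_s$ under the bounded payment
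\begin{equation}\label{eq:pay}
p_i(s,\omega)=\sum_{k=0}^{d_i}c_k(s)\zeta_{ik}(\omega),
\quad\text{where}\quad
\sum_{k=0}^{d_i}c_k(s)x^k=x\!\int\!\alpha_i\pi_i(s,\omega)h(x,\omega)\dd\mu_{-i}-\Pi_s(x).
\end{equation}
\end{lemma}

\begin{proof}
Expand $h$ in the definition of $U_i(s;x)$. The value term has coefficient $K_i(s)$ at $x^{d_i+1}$, and the payment term has degree at most $d_i$. Under \eqref{eq:pay}, the payment term equals $\sum_kc_k(s)x^k$.
\end{proof}

\paragraph{Degree zero.} Here $U_i(s;\cdot)$ is a line of slope $K_i(s)\ge0$, and the classical analysis applies.

\begin{lemma}[\citealp{myerson}]\label{lem:myerson}
Let $i\in N_0$. The function $\bar\phi_i$ is bounded and nondecreasing, and every feasible mechanism has $\int U_i\dd F_i\ge\int(t_i-\bar\phi_i)K_i\dd F_i$. If $K_i$ is a nondecreasing function of $\bar\phi_i$, then the utilities
\begin{equation}\label{eq:zero}
\Pi_s(x)=\int_{\underline t_i}^sK_i(y)\dd y+(x-s)K_i(s)
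\end{equation}
satisfy \eqref{eq:feasible} and attain this bound.
\end{lemma}

\paragraph{Degree one.} Here $U_i\ge0$ must be touched from below at each $s$ by a parabola with leading coefficient $K_i(s)$. For use in Section~\ref{sec:gen}, we treat a slightly more general problem.

Let $F$ be an atomless distribution on $T=[\underline t,\bar t]$, and let $\psi:T\to\mathbb R$ be strictly convex and continuously differentiable. An \emph{arc of curvature $c$} is $c\psi$ plus an affine function. A function $U:T\to\mathbb R$ is \emph{$K$-convex} if for every $s$ some arc of curvature $K(s)$ lies below $U$ on $T$ and equals $U$ at $s$.

For $I=(l,u)$, let $\psi_I$ be $\psi$ minus its chord through $l$ and $u$, or minus its tangent if $l=u$. Then $\psi_I$ is negative exactly on $I$. Define
\begin{gather}
D(I)=\int\psi_I^+\dd F,\qquad \rho(A)=\min\{D(I):F(I\cap A)=0\},\notag\\
C(K)=\int_0^\infty\rho(\{K>c\})\dd c .\label{eq:C}
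\end{gather}
The minimum exists because $D$ is continuous and the permitted pairs $(l,u)$ form a nonempty compact set. The function $\rho$ is monotone, and $\rho(\emptyset)=D((\underline t,\bar t))=0$. For $i\in N_1$ we take $F=F_i$ and $\psi(x)=x^2$, so that $\psi_I(x)=(x-l)(x-u)$ and $D=D_i$. We then write $C_i$ for $C$.

\begin{lemma}[Rent Formula]\label{lem:rent}
Let $K:T\to\mathbb R$ be bounded and measurable.
\begin{enumerate}
\item[(a)] Every measurable $K$-convex function $U\ge0$ satisfies $\int U\dd F\ge C(K)$.
\item[(b)] Given a measurable family of intervals $(I_c)_{0<c<B}$, put
\begin{equation}\label{eq:cap}
U(x)=\int_0^B\psi_{I_c}^+(x)\dd c,\qquad \bar K(s)=\int_0^B\one\{s\notin I_c\}\dd c .
\end{equation}
Whenever $K(s)\le\bar K(s)$, the arc
\begin{equation}\label{eq:one}
\Pi_s(x)=\int_0^B\psi_{I_c}(x)\one\{s\notin I_c\}\dd c-\bigl(\bar K(s)-K(s)\bigr)\psi_{(s,s)}(x)
\end{equation}
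has curvature $K(s)$, lies below $U$, and equals $U$ at $s$. Also $C(\bar K)\le\int_0^BD(I_c)\dd c$.
\item[(c)] If $B>\sup K^+$, one can choose $I_c$ measurably so that it attains $\rho(\{K>c\})$. For this choice, $K\le\bar K$ almost everywhere and $\int U\dd F=C(K)$.
\end{enumerate}
\end{lemma}

The payments in Theorem~\ref{the:main} use the intervals of part (c). Unlike in degree zero, no monotonicity of $K$ is required. The next lemma writes the rent as a supremum of linear functions.

\begin{lemma}\label{lem:dual}
On $L^2(F)$, the functional $C$ is monotone, positively homogeneous and subadditive. If $K_k\to K$ almost everywhere, then $C(K)\le\liminf_kC(K_k)$. For bounded $K$,
\[
C(K)=\sup\Bigl\{\int\gamma K\dd F:\ \gamma\ge0,\ \int_{T\setminus I}\gamma\dd F\le D(I)\text{ for all }I\Bigr\}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:optimal}.

\paragraph{Degree at least two.} For a sufficiently large constant $H$, the polynomials
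\begin{equation}\label{eq:high}
\Pi_s(x)=(x-s)^2\bigl(K_i(s)x^{d_i-1}-H\bigr)
\end{equation}
have the form required in Lemma~\ref{lem:poly}, are nonpositive on $T_i$, and vanish at $s$. They satisfy \eqref{eq:feasible} with zero rent.

\subsection{Deriving the Optimal Mechanism}

Define
\[
L(\pi,\gamma)=\int\Bigl[r+\sum_i\pi_i(\alpha_i\phi_i^\gamma-r)\Bigr]h\dd\mu,
\qquad
V(\pi)=L(\pi,0)-\sum_{i\in N_1}C_i(K_i).
\]

\begin{lemma}\label{lem:rewrite}
Every feasible mechanism satisfies $U_0\le V(\pi)$. Moreover, $V(\pi)=\inf_\gamma L(\pi,\gamma)$ and $J(\gamma)=\max_\pi L(\pi,\gamma)$, where $\gamma$ ranges over $\prod_{i\in N_1}\Gamma_i$ and $\pi$ over all allocations.
\end{lemma}

\begin{proof}
In \eqref{eq:obj}, bound the rents from below by Lemma~\ref{lem:myerson} on $N_0$, by Lemma~\ref{lem:rent}(a) on $N_1$, and by zero on $N_2$. This gives the first claim. The second follows from Lemma~\ref{lem:dual}, since $L(\pi,\gamma)=L(\pi,0)-\sum_{i\in N_1}\int\gamma_iK_i\dd F_i$. The third is pointwise maximization.
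\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
\emph{Step 1: $J$ has a minimizer.} Taking $I$ empty shows that $\Gamma_i$ is bounded in $L^1(F_i)$. Every $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function \citep{komlos}. Apply this to a minimizing sequence, viewed as functions on the disjoint union of the $T_i$, and call the limit $\gamma^*$. By convexity, the means also form a minimizing sequence. Fatou's lemma gives $\gamma_i^*\in\Gamma_i$. It also gives $J(\gamma^*)=\inf J$, because the integrand of $J$ is at least the integrable function $rh$.

\emph{Step 2: $\max V=\min J$.} The allocations form a convex, weak$^*$ compact subset of $L^\infty(\mu)^n$. The function $L$ is affine in each argument. It is weak$^*$ continuous in $\pi$, because its coefficients, including $\alpha_i(q)\gamma_i(t_i)h_{i1}$, are $\mu$-integrable. The minimax theorem of \citet{fan} allows maximum and infimum to be exchanged for a function that is concave and continuous on a compact convex set in one argument and convex in the other. By Lemma~\ref{lem:rewrite}, some allocation $\pi^*$ therefore has $V(\pi^*)=J(\gamma^*)$.

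For every allocation, $V(\pi)\le L(\pi,\gamma^*)\le J(\gamma^*)$. As $h>0$, any $\pi$ with $V(\pi)=J(\gamma^*)$ chooses outcomes of highest score almost everywhere. All three claims will follow once we find a feasible mechanism, with the stated payments, that earns $V(\pi^*)$.

\emph{Step 3: adjusting the allocation.} Replace $\pi^*$ by its conditional expectation under $\mu$ given $q$, $(t_j)_{j\notin N_0}$ and $(\bar\phi_j(t_j))_{j\in N_0}$. The density $h$ and all the $\phi_i^\gamma$ are functions of these variables. Hence $L(\pi^*,\gamma)$ is unchanged for every $\gamma$, and so is $V(\pi^*)$. On the null set where the new rule does not choose outcomes of highest score, redefine it to do so with a fixed priority order.

For $i\in N_0$, the rule now depends on $t_i$ only through $\bar\phi_i(t_i)$. Raising $\bar\phi_i$ strictly raises buyer $i$'s score and leaves the other scores unchanged. If he was asked with positive probability before, he is now asked with probability one. So $K_i$ is a nondecreasing function of $\bar\phi_i$.

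For $i\in N_1$, choose intervals for $K_i$ by Lemma~\ref{lem:rent}(c). On the null set of reports $s$ with $K_i(s)>\bar K(s)$, set $\pi_i^*(s,\cdot)=0$. Then $K_i\le\bar K$ everywhere. This changes neither $V(\pi^*)$ nor any other buyer's allocation.

\emph{Step 4: payments.} Apply Lemma~\ref{lem:poly} to \eqref{eq:zero}, \eqref{eq:one} and \eqref{eq:high}, whose coefficients are bounded and measurable. The resulting mechanism satisfies \eqref{eq:feasible}, and each rent equals the bound used in Lemma~\ref{lem:rewrite}. Its revenue is $V(\pi^*)=J(\gamma^*)$.
\end{proof}

\subsection{A Closed Form with One Buyer of Degree One}

Formula \eqref{eq:C} lets us optimize one level at a time. The next lemma is stated for general $F$ and $\psi$.

\begin{lemma}\label{lem:level}
Let $w:T\times(0,B)\to[0,\infty)$ be measurable, nonincreasing in its second argument $c$, and bounded for each $c$. There is a measurable choice
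\begin{equation}\label{eq:level}
I_c\in\arg\min_I\Bigl\{D(I)+\int_Iw(s,c)\dd F(s)\Bigr\}.
\end{equation}
Let $e(c)$ be the minimum value, and define $\bar K$ by \eqref{eq:cap}. Then $\bar K$ minimizes
\[
E(K)=C(K)+\int_T\int_0^Bw(s,c)\one\{K(s)\le c\}\dd c\dd F(s)
\]
over bounded measurable $K$, and $E(\bar K)=\int_0^Be(c)\dd c$.
\end{lemma}

Suppose that $N_1=\{1\}$. The best competing score $m(\omega)=\max\{r,\max_{j\ne1}\alpha_j\phi_j^\gamma\}$ does not depend on $\gamma$. Put
\[
M(s,g)=\int\bigl[(\alpha_1s-m)\,h(s,\omega)-g\,\alpha_1h_{11}\bigr]^+\dd\mu_{-1},
\qquad B=\int\alpha_1|h_{11}|\dd\mu_{-1}.
\]
For $c>0$, let $w(s,c)$ be the least minimizer of $gc+M(s,g)$ over $g\ge0$.

\begin{theorem}\label{the:one}
Under Assumption~\ref{as:poly} with $N_1=\{1\}$, the optimal revenue is
\[
J(0)-\int_0^B\min_I\Bigl\{D_1(I)+\int_Iw(s,c)\dd F_1(s)\Bigr\}\dd c .
\]
With $\bar K$ as in Lemma~\ref{lem:level}, the discount $\gamma_1^*(s)$ minimizes $g\bar K(s)+M(s,g)$ over $g\ge0$ for almost every $s$.
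\end{theorem}

\begin{proof}
The function $M$ is nonnegative and continuous. So $w$ is well defined and measurable, and $w(s,c)\le M(s,0)/c$. For $c\ge0$ let $W(s,c)=\inf_{g\ge0}\{gc+M(s,g)\}$. It is concave, nondecreasing and upper semicontinuous in $c$, hence continuous. It has supergradient $w(s,c)$ at $c>0$, so $w$ is nonincreasing in $c$. Since $M$ is $B$-Lipschitz in $g$, we have $W(s,B)=M(s,0)$. Thus
\[
W(s,k)=M(s,0)-\int_k^Bw(s,c)\dd c\qquad(0\le k\le B).
\]
Note also that $J(\gamma)=\int mh\dd\mu+\int M(s,\gamma_1(s))\dd F_1$.

For any allocation and any $g\ge0$, we have $\int(\alpha_1s-m)h\pi_1\dd\mu_{-1}\le gK_1(s)+M(s,g)$. The left side is therefore at most $W(s,K_1^+(s))$. Hence
\[
V(\pi)\le J(0)-E(K_1)\le J(0)-E(\bar K).
\]
In the other direction, $M(s,\gamma_1^*(s))\ge W(s,\bar K(s))-\gamma_1^*(s)\bar K(s)$, and $\int\gamma_1^*\bar K\dd F_1\le C_1(\bar K)$ by Lemma~\ref{lem:dual}. So $J(\gamma^*)\ge J(0)-E(\bar K)$. Since $\max V=J(\gamma^*)$, equality holds here. This gives the revenue formula and forces equality in the pointwise bound for almost every $s$, which is the last claim.
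\end{proof}

\section{Generalizations}\label{sec:gen}

The rent formula holds for general $\psi$, so it reaches beyond polynomial densities. In this section we drop Assumption~\ref{as:poly} and let $G$ be the distribution of the quality.

\begin{assumption}[Two Regimes]\label{as:two}
The seller's value $r$ is nonnegative, and $Q$ is partitioned into sets $Q_0,Q_1$ of positive probability with the following properties.
\begin{enumerate}
\item Given $q\in Q_k$, the types are independent, with positive continuous densities $f_i^k$ on $T_i$.
\item The ratio $\lambda_i=f_i^0/f_i^1$ is continuously differentiable with nonvanishing derivative, and its inverse function $\psi_i$ is strictly convex.
\item On $Q_1$, $v_i=\alpha_i(q)t_i$. On $Q_0$, $v_i=\beta_i(q)+\kappa_i(q)/\lambda_i(t_i)\ge0$ with $\beta_i,\kappa_i$ integrable.
\end{enumerate}
\end{assumption}

For one example, let $Q_0$ describe a defective item whose value does not depend on the type. Any strictly convex $\lambda_i$ with continuous negative derivative is then allowed, as with truncated normal densities of equal variance and a higher mean on $Q_1$. For another, let $f_i^1/f_i^0$ be affine and strictly increasing. Then valuations $\alpha_i(q)t_i$ are allowed in both regimes.

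Let $F_i$ have density $f_i^1$, so that $h=1$ on $Q_1$ and $h=\prod_j\lambda_j(t_j)$ on $Q_0$. For $I=(l,u)$, choose $a,b$ so that $x-a-b\lambda_i(x)$ vanishes at $l$ and $u$, with a double zero if $l=u$. In this section, $D_i(I)=\int(x-a-b\lambda_i(x))^+\dd F_i(x)$. For $0<c<\bar t_i$, choose measurably
\[
I_{i,c}\in\arg\min_I\Bigl\{D_i(I)+\int_I(x-c)^+\dd F_i(x)\Bigr\},
\quad\text{and put}\quad
\phi_i^*(x)=\min\Bigl\{x,\int_0^{\bar t_i}\one\{x\notin I_{i,c}\}\dd c\Bigr\}.
\]
Like Myerson's ironed virtual value, $\phi_i^*$ depends only on buyer $i$'s own distributions.

\begin{theorem}\label{the:two}
Under Assumption~\ref{as:two}, there is an optimal mechanism with bounded payments that almost everywhere allocates as follows. On $Q_0$ it allocates efficiently. On $Q_1$ it asks the buyer with the highest $\alpha_i(q)\phi_i^*(t_i)$ if this exceeds $r(q)$, breaking ties by a fixed priority order, and otherwise keeps the item.
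\end{theorem}

\begin{proof}
Put $K_i(s)=\int\one\{q\in Q_1\}\alpha_i\pi_i(s,\omega)\dd\mu_{-i}$. Then $U_i(s;x)$ is $K_i(s)x$ plus an affine function of $y=\lambda_i(x)$. Charging $c_1$ on $Q_1$ and $c_0$ on $Q_0$ lowers it by $c_1G(Q_1)+c_0G(Q_0)y$, so the seller controls the affine part freely. As $x=\psi_i(y)$, Lemmas~\ref{lem:rent}, \ref{lem:dual} and~\ref{lem:level} apply in the variable $y$, with $\psi=\psi_i$ and $D=D_i$. Call the resulting functional $C_i$. The rent of buyer $i$ is at least $C_i(K_i)$. As in the proof of Theorem~\ref{the:main}, bounded payments attain this after $\pi_i$ is set to zero on a null set of reports.

Fix $i$ and omit it from the notation. Apply Lemma~\ref{lem:level} with $w(x,c)=(x-c)^+$ and $B=\bar t$. Then
\[
E(K)=C(K)+\tfrac12\int\bigl((x-K^+)^+\bigr)^2\dd F\ \le\ \tilde E(K):=C(K)+\tfrac12\int(x-K)^2\dd F .
\]
Since $C$ is monotone and $\phi^*=\min\{x,\bar K\}$, we have $\tilde E(\phi^*)=E(\phi^*)\le E(\bar K)$. So $\phi^*$ minimizes $\tilde E$. Put $\gamma=x-\phi^*$. Compare $\phi^*$ with $\phi^*+\eta K$ and with $(1-\eta)\phi^*$, use the subadditivity and homogeneity of $C$, and let $\eta\downarrow0$. This gives
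\begin{equation}\label{eq:prox}
\int\gamma K\dd F\le C(K)\ \text{ for all bounded }K,\qquad \int\gamma\phi^*\dd F=C(\phi^*).
\end{equation}
By the inequality in \eqref{eq:prox} and by \eqref{eq:obj}, every feasible mechanism earns at most
\begin{equation}\label{eq:bound}
\int_{\{q\in Q_0\}}\max\{r,\max_iv_i\}\,h\dd\mu+\int_{\{q\in Q_1\}}\max\{r,\max_i\alpha_i\phi_i^*\}\dd\mu .
\end{equation}

Next, \eqref{eq:prox} and \eqref{eq:C} give $\int_A\gamma\dd F\le\rho(A)$ for all $A$, with equality at $A=\{\phi^*>c\}$ for almost every $c>0$. Each set $\{\phi^*>z\}$ with $z\ge0$, and each set $\{\phi^*\ge z\}$ with $z>0$, is a pointwise limit of such sets. The semicontinuity in Lemma~\ref{lem:dual} gives equality for these sets too.

Under the stated allocation, $K$ is a nondecreasing function of $\phi^*$. It vanishes where $\phi^*=0$, because $r\ge0$. So every set $\{K>c\}$ with $c>0$ has one of the two forms above. Integrating over $c$ gives $C(K)=\int\gamma K\dd F$, and the mechanism earns \eqref{eq:bound}.
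\end{proof}

\section{Discussions}\label{sec:dis}

\subsection{Full Surplus Extraction}

We return to Assumption~\ref{as:poly}.

\begin{proposition}
If $N_0=\emptyset$, the seller can extract the full surplus if and only if some efficient allocation has $K_i\le0$ almost everywhere for every $i\in N_1$.
\end{proposition}

\begin{proof}
The optimal revenue is $\max V$, and here $V$ is the surplus minus $\sum_{i\in N_1}C_i(K_i)$. Since $\psi_I>0$ outside the closure of $I$, we have $\rho(A)>0$ whenever $A$ has positive measure. So $C_i(K_i)=0$ exactly when $K_i\le0$ almost everywhere.
\end{proof}

\subsection{Structure of the Optimal Mechanism}

Consider one buyer with $T=[0,1]$ and a reference distribution $F$ of mean $1/2$. Let $q\in\{0,1\}$ be uniform, and let
\[
r=0,\qquad\alpha(0)=1,\quad\alpha(1)=2,\qquad h(t,0)=1,\quad h(t,1)=t+\tfrac12 .
\]
The buyer has degree one, $K(s)=\pi(s,1)$, $B=1$, and $w(s,c)=s(s+\frac12)$ for $0<c<1$. Since $w$ does not depend on $c$, a single interval $I$ solves \eqref{eq:level} at all levels. It is optimal to sell the low-quality item to every type and the high-quality item to the types outside $I$.

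\begin{observation}\label{obs:round}
If $F$ is uniform, the optimal revenue is $3/4$ and the full surplus is $5/6$. No one-round mechanism is optimal.
\end{observation}

By comparison, announcing $q$ and then using Myerson's mechanism earns $\frac18+\max_{0\le x\le1}x(1-\frac x2-\frac{x^2}2)\approx0.44$.

\begin{observation}\label{obs:monotone}
Let $F$ be symmetric about $1/2$, with mass at least $1-\varepsilon$ within distance $\varepsilon$ of $\{1/4,3/4\}$. If $\varepsilon$ is small enough, no optimal mechanism has $\pi(\cdot,1)$ nondecreasing.
\end{observation}

Here the seller withholds the high-quality item from rare middle types, because serving them would force her to leave rents to the types on both sides.

\subsection{Connection with the Independent Model}

When $h=1$ and $\alpha_i=\alpha$, there are no discounts to choose. Theorem~\ref{the:main} then compares $\bar\phi_i(t_i)$ with $\max\{r/\alpha,\max_{j\ne i}\bar\phi_j(t_j)\}$, and \eqref{eq:zero} gives the expected payments of \citet{fanshen}. By Lemma~\ref{lem:myerson}, the classical discount $x-\bar\phi_i(x)$ satisfies
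\[
\int_{x\ge u}(x-\bar\phi_i(x))\dd F_i\le\int(x-u)^+\dd F_i .
\]
The constraints defining $\Gamma_i$ are the analogue of this with a quadratic in place of $x-u$.

The optimal revenue can jump at independence, as it does in \citet{cm}. For $i\in N_1$, formula \eqref{eq:C} gives $C_i(K_i)\le\operatorname{Var}(F_i)\sup K_i^+$, which tends to zero as $h_{i1}$ tends uniformly to zero. The functions $\zeta_{i1}$ in the payment rule grow without bound in that limit.

\section{Conclusion}

Threshold mechanisms remain optimal when independence is replaced by polynomial dependence with linearly independent coefficients. In degree one, an exact rent formula based on intervals of types takes the place of Myerson's envelope formula. Our results rely on risk neutrality and on deposits of unrestricted size. They do not cover general likelihood ratios with type-dependent values in both regimes, and a closed form for several degree-one buyers in general remains open.

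\appendix
\section*{Appendix}

\section{Omitted Proofs in Section~\ref{sec:space}}

\subsection{Proof of Lemma~\ref{lem:revelation}}
\begin{proof}
Given an equilibrium, let $\pi_i(t,q)$ and $p_i(t,q)$ be buyer $i$'s probability of obtaining the item and his expected total transfer at $(t,q)$. Any type can follow the strategy of any other type, and can leave at once. So $(\pi,p)$ is feasible, and it has the same revenue.

Conversely, let $(\pi,p)$ be feasible with $|p_i|\le H$. Before receiving any message, each buyer privately reports a type and deposits $H$. If someone declines, the deposits are returned and the seller keeps the item. Otherwise she refunds $H-p_i(t,q)\ge0$ to each buyer, draws an outcome from $\pi(t,q)$, and offers the item to the chosen buyer, if any, at no further charge. Valuations are nonnegative, so after any report it is optimal to stay and to accept. What remains is the choice of whether to participate and what to report, and feasibility makes truthful participation optimal.
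\end{proof}

\section{Omitted Proofs in Section~\ref{sec:optimal}}\label{app:optimal}

We use the measurable maximum theorem \citep[Theorem~18.19]{ab} in the following form. Suppose that a function is measurable in a parameter and continuous in $(l,u)$, and is minimized over a nonempty compact set that depends measurably on the parameter. Then a minimizer can be selected measurably.

\subsection{Proof of Lemma~\ref{lem:rent}}
\begin{proof}
\emph{Part (a).} We build a sequence of arcs below $U$ with increasing curvature, and show that consecutive arcs cross at the endpoints of nested intervals.

Let $z$ be the mean of $F$, an interior point of $T$. Fix $\varepsilon>0$ and an integer $k\ge1$. For $j=0,\dots,k$, among the arcs of curvature $j\varepsilon$ that lie below $U$, let $P_j$ have the largest value $m_j$ at $z$. Such an arc exists. Some arc lies below $U$ because $U\ge0$, and a lower bound at $z$, together with the upper bounds at both ends of $T$, confines the affine part to a compact set.

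We have $m_0\ge0$. The sequence $(m_j)$ is nonincreasing, because $P_j-\varepsilon\psi_{(z,z)}$ is a candidate for $P_{j-1}$. It is concave, because $(P_{j-1}+P_{j+1})/2$ is a candidate for $P_j$. So it is constant up to some index $j_0\le k$ and strictly decreasing afterwards. For $j<j_0$, replace $P_j$ by the equally good arc $P_{j_0}-(j_0-j)\varepsilon\psi_{(z,z)}$.

Put $\Delta_j=P_j-P_{j-1}$, an arc of curvature $\varepsilon$. For $1\le j\le j_0$ we have $\Delta_j=\varepsilon\psi_{I_j}$ with the empty interval $I_j=(z,z)$. For $j>j_0$ we have $\Delta_j(z)<0$, and we claim that
\begin{equation}\label{eq:touch}
s\ge z\ \text{ and }\ \Delta_j(s)<0\quad\Longrightarrow\quad\inf_{[s,\bar t]}(U-P_j)=0 .
\end{equation}
To see this, pick $y<z$ with $\Delta_j(y)<0$. On $[y,s]$ we have $U-P_j\ge-\Delta_j$, which is bounded away from zero by convexity. If the infimum in \eqref{eq:touch} were positive, then $U-P_j$ would be bounded away from zero on $[y,\bar t]$. For small $\eta>0$, the arc $P_j(x)+\eta(x-y)$ would lie below $U$ and exceed $m_j$ at $z$. This contradiction proves \eqref{eq:touch}. The mirror statement holds to the left of $z$.

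We draw three conclusions for $j>j_0$, giving each argument on the right of $z$.
\begin{enumerate}
\item[(i)] \emph{$\Delta_j=\varepsilon\psi_{I_j}$ for an interval $I_j=(l_j,u_j)$ containing $z$.} If $\Delta_j(\bar t)<0$, then $U(\bar t)>P_j(\bar t)$, contrary to \eqref{eq:touch}. So $\Delta_j$ has a root in $T$ on each side of $z$.
\item[(ii)] \emph{$I_j\subseteq I_{j+1}$ if $j<k$.} Suppose that $u_{j+1}<s<u_j$. Then $\Delta_j(s)<0$, while $U-P_j\ge\Delta_{j+1}\ge\Delta_{j+1}(s)>0$ on $[s,\bar t]$. This contradicts \eqref{eq:touch}.
\item[(iii)] \emph{$K\le j\varepsilon$ on $I_j$.} Suppose that $s\in I_j$ and $K(s)>j\varepsilon$. Subtract $(K(s)-j\varepsilon)\psi_{(s,s)}$ from the arc that touches $U$ at $s$. This gives an arc $P\le U$ of curvature $j\varepsilon$ with $P(s)=U(s)$. The affine function $P-P_j$ is at least $-\Delta_j(s)>0$ at $s$, and it is nonpositive at $z$. So $s\ne z$, say $s>z$. Then $U-P_j\ge P-P_j\ge-\Delta_j(s)$ on $[s,\bar t]$, contrary to \eqref{eq:touch}.
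\end{enumerate}
Statements (ii) and (iii) hold trivially for $j\le j_0$.

By nestedness, for each $x$ the indices $j$ with $x\notin I_j$ form an initial segment $1,\dots,j(x)$, possibly empty. Hence
\[
U(x)\ge P_{j(x)}(x)=P_0(x)+\varepsilon\sum_{j=1}^k\psi_{I_j}^+(x).
\]
As $P_0$ is affine, $\int P_0\dd F=m_0\ge0$. Using (iii) and the monotonicity of $\rho$,
\[
\int U\dd F\ge\varepsilon\sum_{j=1}^kD(I_j)\ge\varepsilon\sum_{j=1}^k\rho(\{K>j\varepsilon\})\ge\int_\varepsilon^{(k+1)\varepsilon}\rho(\{K>c\})\dd c .
\]
Let $k\to\infty$ and then $\varepsilon\to0$.

\emph{Part (b).} For each $c$ we have $\psi_{I_c}(x)\one\{s\notin I_c\}\le\psi_{I_c}^+(x)$, with equality at $x=s$. So the integral in \eqref{eq:one} is an arc of curvature $\bar K(s)$ that lies below $U$ and touches it at $s$. The subtracted term is nonnegative, vanishes at $s$, and lowers the curvature to $K(s)$. In particular $U$ is $\bar K$-convex, and part (a) gives $C(\bar K)\le\int U\dd F=\int_0^BD(I_c)\dd c$.

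\emph{Part (c).} The constraint $F(I\cap\{K>c\})=0$ says that $\int_I(K-c)^+\dd F=0$. This integral is continuous in $(c,l,u)$. So the constraint correspondence has a closed graph and nonempty compact values, and a measurable minimizer $I_c$ exists. By Fubini's theorem, almost every $s$ lies outside $I_c$ for almost every $c\in(0,K^+(s))$. Thus $\bar K\ge K$ almost everywhere. Finally, $\int U\dd F=\int_0^BD(I_c)\dd c=C(K)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dual}}
\begin{proof}
Monotonicity and homogeneity follow from \eqref{eq:C}.

Let $K_k\to K$ almost everywhere, and fix $c$. Pass to a subsequence along which $\rho(\{K_k>c\})$ tends to its lower limit and the minimizing intervals converge to some $I$. Each point of $I$ lies in these intervals for all large $k$, so $K\le c$ almost everywhere on $I$. Hence $\rho(\{K>c\})\le D(I)=\liminf_k\rho(\{K_k>c\})$. Fatou's lemma gives $C(K)\le\liminf_kC(K_k)$.

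For bounded $K$ and $K'$, take $U,\bar K$ and $U',\bar K'$ from Lemma~\ref{lem:rent}(c). The sum $U+U'$ is $(\bar K+\bar K')$-convex, so
\[
C(K+K')\le C(\bar K+\bar K')\le\int(U+U')\dd F=C(K)+C(K').
\]
Truncating to $[-k,k]$ does not increase $C$, so semicontinuity extends subadditivity to $L^2(F)$.

If $\gamma$ satisfies the constraints in the statement, then $\int_A\gamma\dd F\le\rho(A)$ for all $A$. Hence
\[
\int\gamma K\dd F\le\int_0^\infty\int_{\{K>c\}}\gamma\dd F\dd c\le C(K).
\]
Conversely, $C:L^2(F)\to[0,\infty]$ is sublinear and lower semicontinuous, with $C(0)=0$. By the Fenchel--Moreau theorem, it is the supremum of the functionals $K\mapsto\int\gamma K\dd F$, $\gamma\in L^2(F)$, that lie below it. Testing such a $\gamma$ against $-\one_A$ gives $\gamma\ge0$. Testing it against $\one_{T\setminus I}$ gives $\int_{T\setminus I}\gamma\dd F\le\rho(T\setminus I)\le D(I)$.
\end{proof}

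\subsection{Proof of Lemma~\ref{lem:level}}
\begin{proof}
The objective in \eqref{eq:level} is continuous in $(l,u)$ and monotone in $c$, so a measurable minimizer exists. For any $K$, an interval attaining $\rho(\{K>c\})$ lies in $\{K\le c\}$ up to a null set. Thus
\begin{equation}\label{eq:loss}
\rho(\{K>c\})+\int_{\{K\le c\}}w(s,c)\dd F(s)\ge e(c),
\end{equation}
and integration gives $E(K)\ge\int_0^Be(c)\dd c$.

For $\bar K$, Lemma~\ref{lem:rent}(b) gives $C(\bar K)\le\int_0^BD(I_c)\dd c$. The set $\{c:s\in I_c\}$ has measure $B-\bar K(s)$, and $w(s,\cdot)$ is nonincreasing. So
\[
\int_{\bar K(s)}^Bw(s,c)\dd c\le\int_0^Bw(s,c)\one\{s\in I_c\}\dd c .
\]
Integrating over $s$ and adding the two bounds gives $E(\bar K)\le\int_0^Be(c)\dd c$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:dis}}

In both examples, $V(\pi)=J(0)-E(K)-\frac12\int t(1-\pi(t,0))\dd F$, and $E(K)$ is the integral of the left side of \eqref{eq:loss} over $0<c<1$.

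\subsection{Proof of Observation~\ref{obs:round}}
\begin{proof}
The full surplus is $J(0)=\int_0^1[\frac t2+t(t+\frac12)]\dd t=\frac56$. For an interval of length $\delta>0$,
\[
D(I)\ge\int_0^1(t-l)(t-u)\dd t\ge\frac1{12}-\frac{\delta^2}4,
\qquad
\int_It\Bigl(t+\frac12\Bigr)\dd t>\frac{\delta^2}4 .
\]
The empty interval $(\frac12,\frac12)$ has $D=\frac1{12}$, and other empty intervals have more. So $e(c)=\frac1{12}$, and Theorem~\ref{the:one} gives revenue $\frac34$.

Only an empty interval attains $e(c)$, so equality in \eqref{eq:loss} requires $\{K\le c\}$ to be null. Hence every optimal mechanism sells almost surely. In a one-round mechanism that sells almost surely, truthfulness forces almost all types to pay the same price. Participation of types near zero forces this price to be at most zero, so the mechanism is not optimal.
\end{proof}

\subsection{Proof of Observation~\ref{obs:monotone}}
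\begin{proof}
The interval $(\frac14+\varepsilon,\frac34-\varepsilon)$ shows that $e(c)=O(\varepsilon)$. So the optimal revenue is $J(0)-O(\varepsilon)$.

Now let $K$ be nondecreasing, and fix $c\in(0,1)$. If $K(\frac38)\le c$, then $\{K\le c\}$ contains all types near $\frac14$, and the integral in \eqref{eq:loss} is at least $\frac3{32}-O(\varepsilon)$. Otherwise $\{K>c\}\supseteq[\frac38,1]$. Since $F$ has a positive density, any interval permitted in $\rho(\{K>c\})$ is then empty or has $u\le\frac38$. In the first case $D(I)\ge\operatorname{Var}(F)=\frac1{16}-O(\varepsilon)$. In the second, the types near $\frac34$ give $D(I)\ge\frac9{128}-O(\varepsilon)$. Therefore $E(K)\ge\frac1{16}-O(\varepsilon)$, and the mechanism is not optimal when $\varepsilon$ is small.
\end{proof}

\end{document}
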